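# A Golden Ratio Algorithm With Forward or Backward Inertial Step: The Exact Parameter Range Under a Stepsize Cap

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J20, 47J25, 49J40, 65K15

**Keywords:** Variational inequalities; Quasi-monotone; Inertial step; Adaptive stepsizes; Weak convergence

## Abstract

The adaptive Golden Ratio Algorithm of Izuchukwu and Shehu has an averaging parameter $\delta\in(0,1)$ and an inertial factor $\theta$. Its convergence is known for $\delta\ge(\sqrt5-1)/2$ and certain $\theta\in(-\frac12,0]$. We prove that, with explicit constants in the stepsize rule, it converges weakly whenever
$$|\theta|<1\quad\text{and}\quad 2\delta(1-\theta)^2>(1-\delta)(1+\theta).$$
The operator is assumed to be continuous, quasi-monotone and Lipschitz on bounded sets, to have a Minty solution, and to satisfy a countability condition on its asymptotic zeros. The last condition is automatic for monotone operators and weaker than the earlier nonvanishing assumption. For every other pair $(\delta,\theta)$, and all stepsize constants with a finite cap, convergence fails on a three-dimensional problem of this class. We also show that one extra term in the stepsize rule allows Lipschitz continuity to be replaced by uniform continuity on bounded sets, without a linesearch. The original rule can converge to a non-solution for a monotone Hölder continuous operator.

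## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathcal P:H\to H$ be continuous. We study the Variational Inequality Problem (VIP)
$$\text{find } \bar x\in C \text{ such that } \langle \mathcal P\bar x,y-\bar x\rangle\ge0\quad\forall y\in C, \tag{1}$$
whose solution set is denoted by $S$.

The classical extragradient method evaluates $\mathcal P$ twice and projects twice in each iteration. Malitsky's Golden Ratio Algorithm [1] needs only one evaluation and one projection, and it computes its stepsizes from past iterates. Izuchukwu and Shehu [2] added an inertial step and obtained
$$x_k=(1-\delta)y_k+\delta w_{k-1},\qquad w_k=x_k+\theta(x_k-x_{k-1}),\qquad y_{k+1}=P_C(w_k-\lambda_k\mathcal Py_k). \tag{2}$$
Their main result [2, Theorem 3.8] gives weak convergence for
$$\tfrac{\sqrt5-1}{2}\le\delta<1,\qquad -\tfrac12<\theta\le0,\qquad \delta(1+\delta)(1+\theta)\ge1. \tag{3}$$
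It assumes that a Minty solution exists, that $\mathcal P$ is quasi-monotone, Lipschitz on bounded subsets of $C$ and nowhere zero on $C$, and that $\|\mathcal P\cdot\|$ is weakly sequentially lower semicontinuous on $C$. They suggest in [2, Remark 3.1(ii)] that the sign restriction on $\theta$ may be inherent in the method. We show that it is not.

### Related results

The admissible range of $\delta$ has been studied for $\theta=0$. Alacaoglu, Böhm and Malitsky [3] treated $\delta=\frac12$ with constant stepsizes, and they obtained an ergodic rate for the adaptive method without a stepsize cap. The closest result is that of Soe, Tam and Vetrivel [4]. For monotone problems in finite dimensions, with a proximal term allowed, they prove convergence for $\delta>\frac13$ with constant or adaptive stepsizes. They also show that constant stepsizes fail on a rotation when $\delta\le\frac13$. Their analysis has no inertial step and requires local Lipschitz continuity.

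For quasi-monotone Lipschitz operators, Liu and Yang [5] proved weak convergence of extragradient-type methods when only finitely many zeros of $\mathcal P$ are not Minty solutions. Kumar, Soe and Vetrivel [6] analyzed a one-evaluation method with momentum for Lipschitz operators that do not vanish on $C$. Wang, Liu and Yang [7] studied uniformly continuous operators using Tseng's method without a linesearch. That method takes two evaluations per iteration, and in infinite dimensions their convergence theorem needs an additional growth condition.

### Our contributions

We prove the following.

- **A larger parameter range.** With suitable explicit constants in the stepsize rule, (2) converges weakly under Assumption 3.2 whenever
$$0<\delta<1,\qquad|\theta|<1,\qquad 2\delta(1-\theta)^2>(1-\delta)(1+\theta). \tag{4}$$
Thus every inertial factor in $(-1,1)$ is admissible once $\delta$ is large enough. At $\theta=0$, (4) is the threshold $\delta>\frac13$ of [4]. Our Theorem 3.9 contains [2, Theorem 3.8] with its original stepsizes.
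- **Exactness.** If $0<\delta<1$ and (4) fails, boundary included, then no choice of stepsize constants with a finite cap gives convergence under the hypotheses on $\mathcal P$ used in [2] (Theorem 4.1).
- **Non-Lipschitz operators.** With one extra term in the stepsize rule and a growth factor above one, uniform continuity on bounded sets is enough. Example 4.2 shows that the original rule can fail in this setting.
- **Weaker side conditions.** The convergence theorem needs no stepsize cap. The nonvanishing and semicontinuity assumptions are replaced by a weaker countability condition.

The main difficulty is that an adaptive stepsize may drop abruptly while the inertial term still remembers earlier steps. We handle this in Lemma 3.5 by comparing each iterate with all later ones, using weights built from the stepsizes.

### Organization

Section 2 collects preliminaries. Section 3 states the algorithm and proves its convergence. Section 4 contains the counterexamples, and Section 5 concludes.

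## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. On a given set, $\mathcal P$ is called

(i) *monotone* if $\langle\mathcal Px-\mathcal Py,x-y\rangle\ge0$;

(ii) *$\eta$-strongly pseudo-monotone*, with $\eta>0$, if $\langle\mathcal Py,x-y\rangle\ge0$ implies $\langle\mathcal Px,x-y\rangle\ge\eta\|x-y\|^2$;

(iii) *pseudo-monotone* if $\langle\mathcal Py,x-y\rangle\ge0$ implies $\langle\mathcal Px,x-y\rangle\ge0$;

(iv) *quasi-monotone* if $\langle\mathcal Py,x-y\rangle>0$ implies $\langle\mathcal Px,x-y\rangle\ge0$.

The set of Minty solutions is
$$S_D:=\{\bar x\in C:\langle\mathcal Py,y-\bar x\rangle\ge0\ \ \forall y\in C\}.$$
Continuity gives $S_D\subset S$, with equality if $\mathcal P$ is pseudo-monotone. The set of *asymptotic zeros* is
$$Z:=\{p\in C:\ p_j\rightharpoonup p\text{ and }\|\mathcal Pp_j\|\to0\text{ for some }\{p_j\}\subset C\}.$$
The metric projection satisfies
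$$\langle P_Cx-x,\,y-P_Cx\rangle\ge0\qquad\forall x\in H,\ y\in C. \tag{5}$$

We use two standard facts. Convolution with $\{q^k\}_{k\ge0}$, where $0\le q<1$, has norm at most $1/(1-q)$ on $\ell^2$ (Young's inequality). A nonnegative sequence with $t_{k+1}\le t_k+\eta_k$ converges if $\eta_k\ge0$ and $\sum\eta_k<\infty$.

**Lemma 2.1.** *Let $\Phi(p,p')=\alpha_1\|p\|^2+2\alpha_2\langle p,p'\rangle+\alpha_3\|p'\|^2$, and suppose that $\Phi_\pm:=\alpha_1\pm2\alpha_2+\alpha_3\ge0$. Then every square-summable sequence $\{p_k\}_{k\ge1}\subset H$ satisfies*
$$\sum_{k\ge2}\Phi(p_k,p_{k-1})\ge\tfrac{\alpha_3-\alpha_1}{2}\|p_1\|^2.$$

**Proof.** Sum the identity
$$\Phi(p,p')=\tfrac{\Phi_+}4\|p+p'\|^2+\tfrac{\Phi_-}4\|p-p'\|^2+\tfrac{\alpha_1-\alpha_3}2\big(\|p\|^2-\|p'\|^2\big).\qquad\square$$

## 3. Main results

### 3.1. Proposed algorithm

Throughout this section $(\delta,\theta)$ satisfies (4). Put
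$$a:=\frac{1-\delta}{1-\theta},\qquad \mu:=\delta-\frac{(1-\delta)(1+\theta)}{2(1-\theta)^2},\qquad M:=2\delta+a\,\frac{1+|\theta|}{1-|\theta|},\qquad \varepsilon:=\frac{\mu}{7M}. \tag{6}$$
The last inequality in (4) says that $\mu>0$, so $0<\varepsilon<1$. Define also
$$\rho^*:=\delta\min\left\{\frac{2\delta(1-\theta)^2+(1-\delta)(1-3\theta)}{(1-\delta\theta)^2},\ \frac{(1+\theta)(1+\delta+2\delta\theta)}{(1+\delta\theta)^2}\right\}. \tag{7}$$
The stepsize constants $\rho\ge1$ and $\sigma>0$ must satisfy one of the following conditions.

**(C1)** $\sigma\le\frac1{2\delta}$ and $\rho<\rho^*$, with $\rho=\rho^*$ also allowed if $\theta=0$.

**(C2)** $\sigma\le\varepsilon^3/M$ and $\rho\le1+\varepsilon^3$.

---

**Algorithm 1** Adaptive Golden Ratio Algorithm with inertial step

1. Take $x_0,w_0,y_0,y_1\in C$, $\lambda_0>0$, $\bar\lambda\in(0,\infty]$ and $\kappa\in[0,1]$. Set $\lambda_{-1}:=\lambda_0/\delta$ and $k:=1$.

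2. Compute
$$\lambda_k=\min\left\{\rho\lambda_{k-1},\ \frac{\sigma^2}{\lambda_{k-2}}\cdot\frac{\|y_k-y_{k-1}\|^2+\kappa\|y_{k-1}-x_{k-1}\|^2}{\|\mathcal Py_k-\mathcal Py_{k-1}\|^2},\ \bar\lambda\right\}, \tag{8}$$
where the middle term is $+\infty$ if $\mathcal Py_k=\mathcal Py_{k-1}$.

3. Compute $x_k$, $w_k$ and $y_{k+1}$ by (2).

4. Increase $k$ by one and return to Step 2.

---

**Remark 3.1.**

(i) Algorithm 3 of [2] is the case $\kappa=0$, $\sigma=\frac1{2\delta}$, $\rho=\delta(1+\delta)(1+\theta)$, $\bar\lambda<\infty$. Under (3), this choice satisfies (4) and (C1). Indeed, for $\theta=0$ we have $\rho=\rho^*$. For $-\frac12<\theta<0$, the inequalities $1-3\theta\ge(1-\theta)^2\ge(1-\delta\theta)^2$ show that the first fraction in (7) is at least $1+\delta$. The second fraction exceeds $(1+\delta)(1+\theta)$ because
$$(1+\delta+2\delta\theta)-(1+\delta)(1+\delta\theta)^2=-\delta^2\theta\,\big(2+(1+\delta)\theta\big)>0.$$

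(ii) For each fixed $\theta\in(-1,1)$, $\rho^*\to2$ as $\delta\to1$. Hence (C1) permits any such inertial factor, for $\delta$ near $1$, without reducing the constant $\sigma$ of [2]. For example, $(\delta,\theta)=(0.9,0.5)$ gives $\rho^*=144/121$.

(iii) Condition (C2) can be met with $\rho>1$ at every point of (4). Its constants are very conservative, and at $\theta=0$ those of [4] are much better. Its purpose is to reach the whole region.

**Assumption 3.2.**

(a) $S_D\ne\emptyset$.

(b) One of the following holds:

- (b1) $\mathcal P$ is Lipschitz continuous on bounded subsets of $C$;
- (b2) $\mathcal P$ is uniformly continuous on bounded subsets of $C$, $\kappa>0$ and $\rho>1$.

(c) $\mathcal P$ is quasi-monotone on $H$.

(d) $Z\setminus S_D$ is an at most countable subset of $S$.

**Remark 3.3.** If $\|\mathcal P\cdot\|$ is weakly sequentially lower semicontinuous on $C$, then $Z$ is the set of zeros of $\mathcal P$ in $C$. In that case (d) says that at most countably many zeros lie outside $S_D$. The hypotheses of [2, Theorem 3.8] give $Z=\emptyset$.

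If $\mathcal P$ is monotone, then $Z\subset S_D$, as one sees by passing to the limit in $\langle\mathcal Py,y-p_j\rangle\ge\langle\mathcal Pp_j,y-p_j\rangle$. So (d) holds automatically. In finite dimensions, the continuity required in (b2) is also automatic.

### 3.2. Weak and strong convergence

Let $\tau:=\theta/(1-\theta)$. For $k\ge1$ write
$$u_k=y_k-w_{k-1},\qquad v_k=x_k-x_{k-1},\qquad d_k=y_k-y_{k-1},\qquad e_k=y_k-x_{k-1},$$
$$z_k=x_k+\tau v_k,\qquad g_k=y_k-z_k,\qquad r_k=\lambda_k/\lambda_{k-1}\in(0,\rho].$$
With $f_k=\mathcal Py_k$, put
$$\xi_k=\lambda_k\|f_k-f_{k-1}\|,\qquad s_k=-\lambda_k\langle f_k,d_{k+1}\rangle,\qquad Q_k=\big(\delta+\tfrac a2\big)\|u_k\|^2-\tau\langle u_k,v_k\rangle .$$
The letter $K$ denotes a constant, independent of $k$ and $n$, that may change from line to line.

From (2) we get $y_k-x_k=\delta u_k$ and $g_k=\delta u_k-\tau v_k$ for $k\ge1$. For $k\ge2$ we get
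$$\begin{gathered}v_k=\theta v_{k-1}+(1-\delta)u_k,\qquad z_k-z_{k-1}=au_k,\\ d_k=au_k+g_k-g_{k-1},\qquad e_k=v_k+\delta u_k=d_k+\delta u_{k-1}.\end{gathered} \tag{9}$$
Since $\kappa\le1$, the rule (8) gives
$$\xi_k^2\le\sigma^2r_kr_{k-1}\big(\|d_k\|^2+\delta^2\|u_{k-1}\|^2\big),\qquad k\ge2. \tag{10}$$
By (5),
$$\langle u_k+\lambda_{k-1}f_{k-1},\,y-y_k\rangle\ge0\qquad\forall y\in C,\ k\ge2. \tag{11}$$
Taking $y=y_{k+1}$ in (11) and multiplying by $r_k$ yields
$$s_k\le r_k\langle u_k,d_{k+1}\rangle+\xi_k\|d_{k+1}\|. \tag{12}$$
Next, $y_k=z_k+g_k$ and $z_k-z_{k-1}=au_k$ imply
$$\langle u_k,y_k-y\rangle=\tfrac1{2a}\big(\|z_k-y\|^2-\|z_{k-1}-y\|^2\big)+Q_k.$$
Hence (11) at index $k+1$ can be written as
$$\tfrac1{2a}\big(\|z_{k+1}-y\|^2-\|z_k-y\|^2\big)+Q_{k+1}+\lambda_k\langle f_k,y_k-y\rangle\le s_k\qquad\forall y\in C. \tag{13}$$

For a sequence $\{t_k\}$, put $[t]_n:=\big(\sum_{k=2}^{n+1}\|t_k\|^2\big)^{1/2}$, and let $U_n:=[u]_n$. Young's inequality and the first identity in (9) give $[v]_n\le\frac{1-\delta}{1-|\theta|}U_n+K$. Using (9), (10) and $\delta\le M/2$, we obtain in turn
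$$[g]_n\le\tfrac{M-a}2U_n+K,\qquad [d]_n\le MU_n+K,\qquad [\xi]_n\le\tfrac32\sigma\rho MU_n+K. \tag{14}$$

We shall bound $\sum Q_k$ from below and $\sum s_k$ from above.

**Lemma 3.4.** *For all $n\ge2$,*
$$\sum_{k=2}^{n+1}Q_k\ge(a+\mu)U_n^2-K. \tag{15}$$
*If $\rho^*>0$, then also*
$$\sum_{k=2}^{n+1}Q_k\ge\frac{\rho^*}{2\delta}[e]_n^2-K. \tag{16}$$

**Proof.** By (9), $u_k$ and $e_k$ are linear in $(v_k,v_{k-1})$, and $Q_k$ is quadratic. We evaluate the corresponding scalar expressions at two points. Put $a':=(1-\delta)/(1+\theta)$.

- At $(a,a)$ we have $u=1$, $e=a+\delta$ and $Q=b:=\delta+\frac a2-\tau a=a+\mu$.
- At $(a',-a')$ we have $u=1$, $e=a'+\delta$ and $Q=b':=\delta+\frac a2-\tau a'=\delta+\frac{a'}2$.

Direct computation gives
$$b'-b=\frac{2a\theta^2}{1-\theta^2}\ge0,\qquad \frac{\rho^*}{2\delta}=\min\left\{\frac b{(a+\delta)^2},\frac{b'}{(a'+\delta)^2}\right\}.$$
Thus both forms $Q_k-b\|u_k\|^2$ and $Q_k-\frac{\rho^*}{2\delta}\|e_k\|^2$ satisfy the hypothesis of Lemma 2.1.

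Apply that lemma to the sequence $p_k=v_k$ for $k\le n+1$ and $p_k=\theta^{k-n-1}v_{n+1}$ for $k>n+1$. For $k>n+1$ the associated $u$ and $Q$ vanish, so these indices contribute nonpositive terms. Discarding them gives (15) and (16), with $K$ depending only on $v_1$ and the parameters. $\square$

The next estimate is the central one. Summing optimality inequalities over many pairs of iterates is in the spirit of the multiplier method of [8]. Here the weights depend on the stepsizes, which makes the estimate valid however fast the stepsizes decrease.

**Lemma 3.5.** *Under (C2), for all $n\ge2$,*
$$\sum_{k=2}^ns_k\le\Big(a+\frac{6\mu}7\Big)U_n^2+K(1+U_n). \tag{17}$$

**Proof.** Let $q:=1-\varepsilon^2$ and $\gamma:=q/\rho\in(0,1)$. For $2\le j\le k\le n$ define
$$\omega_{j,k}:=\gamma^{k-j}\frac{\lambda_k}{\lambda_{j-1}},\qquad\omega_{j,n+1}:=0.$$
Since $\gamma r_{k+1}\le q$, these weights decrease in $k$ and satisfy $\omega_{j,k}\le\rho q^{k-j}$. Summation by parts gives
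$$D_j:=\sum_{k=j}^n\omega_{j,k}d_{k+1}=\sum_{k=j}^n(\omega_{j,k}-\omega_{j,k+1})(y_{k+1}-y_j).$$
The coefficients on the right are nonnegative and each $y_{k+1}$ lies in $C$. Therefore (11) at index $j$ implies $\langle u_j+\lambda_{j-1}f_{j-1},D_j\rangle\ge0$, that is,
$$-\sum_{k=j}^n\gamma^{k-j}\lambda_k\langle f_{j-1},d_{k+1}\rangle\le\langle u_j,D_j\rangle.$$
For $l\le k$ we have $\lambda_k\le\rho^{k-l}\lambda_l$, so $\lambda_k\|f_k-f_{j-1}\|\le\sum_{l=j}^k\rho^{k-l}\xi_l$. Consequently,
$$\sum_{k=j}^n\gamma^{k-j}s_k\le\langle u_j,D_j\rangle+\sum_{l=j}^n\gamma^{l-j}\,\xi_l\sum_{k=l}^nq^{k-l}\|d_{k+1}\|. \tag{18}$$

Multiply (18) by $1-\gamma$, sum over $j=2,\dots,n$, and add $\gamma$ times (18) with $j=2$. Since
$$\gamma^{k-1}+(1-\gamma)\sum_{j=2}^k\gamma^{k-j}=1,$$
the result is
$$\sum_{k=2}^ns_k\le\gamma\langle u_2,D_2\rangle+(1-\gamma)\sum_{j=2}^n\langle u_j,D_j\rangle+\sum_{2\le l\le k\le n}q^{k-l}\xi_l\|d_{k+1}\|. \tag{19}$$

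To estimate $D_j$, insert $d_{k+1}=au_{k+1}+g_{k+1}-g_k$ and sum by parts again:
$$D_j=a\sum_{k=j}^n\omega_{j,k}u_{k+1}+\sum_{k=j}^n(\omega_{j,k}-\omega_{j,k+1})g_{k+1}-\omega_{j,j}g_j .$$
The coefficients of the middle sum add up to $\omega_{j,j}\le\rho$, and each is at most $\rho q^{k-j}$. By the Cauchy–Schwarz inequality,
$$\|D_j\|\le\rho\left[a\sum_{k=j}^nq^{k-j}\|u_{k+1}\|+\Big(\sum_{k=j}^nq^{k-j}\|g_{k+1}\|^2\Big)^{1/2}+\|g_j\|\right].$$
Take the $\ell^2$ norm in $j$, and use $1-q=\varepsilon^2$ and (14):
$$\Big(\sum_{j=2}^n\|D_j\|^2\Big)^{1/2}\le\rho\Big[\frac a{\varepsilon^2}U_n+\Big(\frac1\varepsilon+1\Big)[g]_n\Big]\le\frac{\rho}{\varepsilon^2}(a+\varepsilon M)U_n+K.$$
In particular, the first term on the right of (19) is at most $K(1+U_n)$. By Young's inequality, the last term is at most $\varepsilon^{-2}[\xi]_n[d]_n$.

Since $(1-\gamma)\rho=\rho-1+\varepsilon^2$, we conclude that
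$$\sum_{k=2}^ns_k\le\left[\frac{\rho-1+\varepsilon^2}{\varepsilon^2}(a+\varepsilon M)+\frac{3\sigma\rho M^2}{2\varepsilon^2}\right]U_n^2+K(1+U_n).$$
By (C2), together with $a\le M$ and $\rho\le2$, the bracket is at most
$$(1+\varepsilon)(a+\varepsilon M)+3\varepsilon M\le a+6\varepsilon M=a+\tfrac{6\mu}7.\qquad\square$$

**Lemma 3.6.** *Suppose that $S_D\neq\emptyset$ and that (C1) or (C2) holds. Then the sequences $\{u_k\}$, $\{v_k\}$, $\{g_k\}$, $\{d_k\}$ and $\{\xi_k\}$ are square-summable. Moreover, there are $\eta_k\ge0$, independent of $y$, such that $\sum\eta_k<\infty$ and*
$$\|z_{k+1}-y\|^2+2a\lambda_k\langle f_k,y_k-y\rangle\le\|z_k-y\|^2+\eta_k\qquad\forall y\in C,\ k\ge2. \tag{20}$$
*In particular, $\{y_k\}$ is bounded and $\lim\|y_k-\bar x\|$ exists for every $\bar x\in S_D$.*

**Proof.** Take $y=\bar x\in S_D$ in (13). Since $\langle f_k,y_k-\bar x\rangle\ge0$, summation gives
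$$\sum_{k=2}^{n+1}Q_k\le K+\sum_{k=2}^ns_k. \tag{21}$$
We first prove that $\{u_k\}$ is square-summable.

**Case I: (C2) holds.** Inequalities (15), (17) and (21) give $\frac\mu7U_n^2\le K(1+U_n)$. Hence $\{U_n\}$ is bounded.

**Case II: (C1) holds.** We estimate $s_k$ as in [1,2]. Put
$$A_k:=\frac{r_k}{4\delta}\big(\|d_{k+1}\|^2+\delta^2\|u_k\|^2\big).$$
From $e_{k+1}=d_{k+1}+\delta u_k$, and from (10) with $\sigma\le\frac1{2\delta}$, we get
$$r_k\langle u_k,d_{k+1}\rangle=\frac{r_k}{2\delta}\|e_{k+1}\|^2-2A_k,\qquad \xi_k\|d_{k+1}\|\le\frac{r_k}{4\delta}\|d_{k+1}\|^2+A_{k-1}.$$
Thus (12) implies
$$s_k\le\frac{r_k}{2\delta}\|e_{k+1}\|^2+A_{k-1}-A_k-\frac{\delta r_k}4\|u_k\|^2.$$
Combining this with (16) and (21) yields
$$\sum_k(\rho^*-r_k)\|e_{k+1}\|^2<\infty,\qquad\sum_kr_k\|u_k\|^2<\infty. \tag{22}$$

If $\rho<\rho^*$, then $\{e_k\}$ is square-summable. By (2), $v_k=(1-\delta)e_k+\delta\theta v_{k-1}$, so $\{v_k\}$ is square-summable. Hence so is $u_k=(e_k-v_k)/\delta$.

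It remains to treat $\rho=\rho^*$ and $\theta=0$. Then $u_k=e_k=d_k+\delta u_{k-1}$ for $k\ge2$. Inequality (11) at index $k+1$ with $y=y_k$ gives $\langle u_{k+1},d_{k+1}\rangle\le s_k$. Together with (12), this shows that
$$\|d_{k+1}\|\le|r_k-\delta|\,\|u_k\|+\xi_k.$$
By (10), $\xi_k^2\le Kr_{k-1}(\|u_k\|^2+\|u_{k-1}\|^2)$. Therefore
$$r_k\|u_{k+1}\|^2\le K\big(r_k\|u_k\|^2+r_{k-1}\|u_{k-1}\|^2\big).$$
The right side is summable by (22). Adding the first series in (22) gives $\rho^*\sum\|u_{k+1}\|^2<\infty$.

In both cases, the other four sequences are square-summable by (14) and the bound preceding it. Now (12) and (13) give (20) with
$$\eta_k:=2a\big(\rho\|u_k\|\|d_{k+1}\|+\xi_k\|d_{k+1}\|+|Q_{k+1}|\big).$$
For $\bar x\in S_D$, (20) shows that $\|z_k-\bar x\|$ converges. The last assertion follows because $y_k-z_k\to0$. $\square$

Without Lipschitz continuity the stepsizes need not stay away from zero, so $u_k\to0$ alone does not make the residual small. It was observed in [7], for Tseng's method, that the residual is small at iterations where the stepsize is reduced. We use the geometric growth between such iterations to extend this to the whole sequence.

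**Lemma 3.7.** *Suppose that Assumption 3.2(a),(b) and one of (C1), (C2) hold. Then, for every nonempty bounded set $B\subset C$,*
$$\limsup_{k\to\infty}\ \sup_{y\in B}\ \langle f_k,y_k-y\rangle\le0. \tag{23}$$
*In particular, $\|y_k-P_C(y_k-\mathcal Py_k)\|\to0$.*

**Proof.** The iterates $y_k$ lie in a bounded convex subset of $C$. On this set $\mathcal P$ is uniformly continuous, and hence bounded. In case (b1), let $L>0$ be a Lipschitz constant on it. Since $d_k\to0$, we have $f_k-f_{k-1}\to0$.

Put $R_k:=\|u_k\|/\lambda_{k-1}$. By (11),
$$\langle f_{k-1},y_k-y\rangle\le R_k\|y_k-y\|\qquad\forall y\in C. \tag{24}$$

**Case I: $\rho=1$.** Then (b1) holds and the stepsizes are nonincreasing. Induction in (8) gives $\lambda_k\ge\min\{\lambda_0,\bar\lambda,\sigma^2/(\lambda_{-1}L^2)\}$. Hence $R_k\to0$, and (23) follows from (24).

**Case II: $\rho>1$.** Consider an index $k\ge2$ with $\lambda_{k+1}<\rho\lambda_k$. If $\lambda_{k+1}=\bar\lambda$, then $\lambda_{k-1}\ge\bar\lambda/\rho^2$, so $R_k\le\rho^2\|u_k\|/\bar\lambda$. Otherwise $\lambda_{k+1}$ equals the middle term in (8). Then $f_{k+1}\ne f_k$ and
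$$\sigma^2\big(\|d_{k+1}\|^2+\kappa\delta^2\|u_k\|^2\big)=\lambda_{k+1}\lambda_{k-1}\|f_{k+1}-f_k\|^2\le\rho^2\lambda_{k-1}^2\|f_{k+1}-f_k\|^2.$$
This gives
$$R_k\le\frac{\rho L}{\sigma}\|u_k\|\ \text{ under (b1)},\qquad R_k\le\frac{\rho}{\sigma\delta\sqrt\kappa}\|f_{k+1}-f_k\|\ \text{ under (b2)}.$$
All three bounds tend to zero. So, given $t>0$, there is $k_0\ge2$ such that
$$k\ge k_0\text{ and }R_k>t\quad\Longrightarrow\quad\lambda_{k+1}=\rho\lambda_k. \tag{25}$$

For $k\ge k_0$, let $l=l(k)$ be the first index $l\ge k$ with $R_l\le t$. Such an index exists. Otherwise (25) would give $\lambda_i\to\infty$, and hence $R_i\to0$, a contradiction.

If $l>k$, then (25) and $R_{l-1}>t$ imply
$$\sum_{i=k}^{l-1}\lambda_i\le\frac{\lambda_l}{\rho-1}\le\frac{\rho^2\lambda_{l-2}}{\rho-1}\le\frac{\rho^2\|u_{l-1}\|}{(\rho-1)t}.$$
If $l=k$, the sum is empty. In either case it tends to zero as $k\to\infty$.

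Now sum (20) over the indices $k,\dots,l-1$, with the fixed point $y=y_k$. Since $\{f_i\}$ and $\{y_i\}$ are bounded,
$$\|z_l-y_k\|^2\le\|g_k\|^2+K\sum_{i=k}^{l-1}\lambda_i+\sum_{i\ge k}\eta_i\longrightarrow0.$$
Thus $y_{l(k)}-y_k\to0$ and $y_{l(k)-1}-y_k\to0$. Uniform continuity gives $f_{l(k)-1}-f_k\to0$. By (24) at index $l(k)$, the left side of (23) is at most $t\sup_{i,\,y\in B}\|y_i-y\|$. Letting $t\downarrow0$ proves (23).

Finally, the points $p_k:=P_C(y_k-f_k)$ form a bounded subset of $C$, and (5) gives $\|y_k-p_k\|^2\le\langle f_k,y_k-p_k\rangle$. Hence $y_k-p_k\to0$ by (23). $\square$

The next lemma uses the perturbation argument of [5], which also appears in [2, Lemma 3.7].

**Lemma 3.8.** *Suppose that Assumption 3.2(a)–(c) and one of (C1), (C2) hold. Then every weak cluster point of $\{y_k\}$ belongs to $S_D\cup Z$.*

**Proof.** Let $y_{k_j}\rightharpoonup p$, so that $p\in C$, and suppose that $p\notin Z$. Then $\liminf_j\|f_{k_j}\|>0$. Fix $y\in C$, and for large $j$ put
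$$t_j:=\max\{0,\langle f_{k_j},y_{k_j}-y\rangle\}+\frac1j,\qquad y^j:=y+t_j\frac{f_{k_j}}{\|f_{k_j}\|^2}.$$
By (23), $t_j\to0$, so $y^j\to y$. Also $\langle f_{k_j},y^j-y_{k_j}\rangle>0$. Quasi-monotonicity gives $\langle\mathcal Py^j,y^j-y_{k_j}\rangle\ge0$. Passing to the limit yields $\langle\mathcal Py,y-p\rangle\ge0$. Thus $p\in S_D$. $\square$

We can now prove the main convergence result.

**Theorem 3.9.** *Let $(\delta,\theta)$ satisfy (4), and let $\rho\ge1$ and $\sigma>0$ satisfy (C1) or (C2). Under Assumption 3.2, the sequences $\{x_k\}$, $\{w_k\}$ and $\{y_k\}$ of Algorithm 1 converge weakly to the same point of $S$. Moreover,*
$$\sum_k\|y_{k+1}-y_k\|^2<\infty\qquad\text{and}\qquad\|y_k-P_C(y_k-\mathcal Py_k)\|\to0 .$$

**Proof.** The displayed assertions are contained in Lemmas 3.6 and 3.7. Let $W$ be the set of weak cluster points of the bounded sequence $\{y_k\}$. Lemma 3.8 and Assumption 3.2(d) give $W\subset S_D\cup Z\subset S$.

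We first apply Opial's argument. If $p,p'\in W\cap S_D$, then $\|y_k-p\|^2-\|y_k-p'\|^2$ converges by Lemma 3.6. Hence $\langle y_k,p-p'\rangle$ converges, which forces $p=p'$. So $W\cap S_D$ has at most one point, and $W$ is at most countable by (d).

We finish with Ostrowski's connectedness argument. Suppose that $p,p'\in W$ are distinct. The real sequence $\langle y_k,p-p'\rangle$ has two distinct cluster values, and its increments tend to zero. Its cluster values therefore fill a nondegenerate interval. Each of them equals $\langle p'',p-p'\rangle$ for some $p''\in W$, which contradicts countability.

Thus $W$ is a singleton and $\{y_k\}$ converges weakly. The same limit is shared by $\{x_k\}$ and $\{w_k\}$, since $y_k-x_k=\delta u_k\to0$ and $w_k-x_k=\theta v_k\to0$. $\square$

The strong convergence result [2, Theorem 3.11] extends in the same way.

**Theorem 3.10.** *Suppose that (4), one of (C1), (C2), and Assumption 3.2(b) hold. If $\mathcal P$ is $\eta$-strongly pseudo-monotone on $C$ and $\bar x\in S$, then $\{x_k\}$, $\{w_k\}$ and $\{y_k\}$ converge strongly to $\bar x$.*

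**Proof.** For all $y\in C$ we have $\langle\mathcal Py,y-\bar x\rangle\ge\eta\|y-\bar x\|^2$. In particular, $\bar x\in S_D$. Applying (23) with $B=\{\bar x\}$ gives $y_k\to\bar x$. The other two sequences follow as before. $\square$

## 4. Sharpness and examples

### 4.1. The parameter range is exact

We construct periodic orbits near roots of unity. This device was used for the heavy-ball method in [9], and the rotation example of [4] concerns the case $\theta=0$. To include the whole boundary of (4), we add a small second frequency.

**Theorem 4.1.** *Let $\delta\in(0,1)$ and $\theta\in\mathbb R$ violate (4). Let $\rho\ge1$, $\sigma>0$, $\kappa\ge0$, $\lambda_0>0$ and $\bar\lambda\in(0,\infty)$ be arbitrary. Then there exist a plane $C\subset\mathbb R^3$ and a Lipschitz continuous, pseudo-monotone, nowhere vanishing operator $\mathcal P:\mathbb R^3\to\mathbb R^3$ with $S_D\ne\emptyset$, such that for some starting points the sequence $\{y_k\}$ generated by (2) and (8) does not converge.*

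**Proof.** Write $\mathbb R^3=\mathbb C\times\mathbb R$, and identify $C:=\mathbb C\times\{0\}$ with $\mathbb C$.

**Case I: $|\theta|\ge1$.** Take $\mathcal P\equiv(0,1)$ and $x_0\ne w_0=y_1$. Then $x_{k+1}=y_{k+1}=w_k$ for $k\ge1$. Hence $v_{k+1}=\theta v_k$ with $v_1\ne0$, and $\{y_k\}$ does not converge.

**Case II: $|\theta|<1$.** Now $\mu\le0$, with $a$ and $\mu$ as in (6).

*Step 1: a periodic sequence.* Let $|\zeta|=1$ and $\zeta\ne1$. The first two equations of (2), together with $u_k=y_k-w_{k-1}$, have the solution
$$u_{k+1}=\zeta^k,\qquad x_k=\frac{(1-\delta)\zeta^{k+1}}{(\zeta-1)(\zeta-\theta)},\qquad y_k=\Gamma(\zeta)\zeta^k,$$
where
$$\Gamma(\zeta):=\frac\delta\zeta+\frac{(1-\delta)\zeta}{(\zeta-1)(\zeta-\theta)}=\frac\delta\zeta+\frac a2\left(\frac{\zeta+1}{\zeta-1}-\frac{\zeta+\theta}{\zeta-\theta}\right).$$
In particular,
$$\operatorname{Re}\Gamma(e^{i\psi})=\delta\cos\psi-\frac{(1-\delta)(1+\theta)}{2(1-2\theta\cos\psi+\theta^2)}.$$
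Take $\psi=\pi/N$ with $N$ a large integer, and put $\zeta=e^{i\psi}$ and $\Gamma_\pm=\Gamma(\pm\zeta)$. As $N\to\infty$,
$$\Gamma_+=\frac a{i\psi}\big(1+O(\psi)\big),\qquad\operatorname{Re}\Gamma_+=\mu+O(\psi^2),\qquad\Gamma_-\to-\delta-\frac{1-\delta}{2(1+\theta)}<0.$$

If $\operatorname{Re}\Gamma_+\le0$, set $\beta=0$. Otherwise choose the modulus and argument of $\beta\in\mathbb C$ so that
$$\operatorname{Re}\Gamma_++|\beta|^2\operatorname{Re}\Gamma_-=0,\qquad\operatorname{Re}\big[\bar\beta\,(\Gamma_++\overline{\Gamma_-})\big]=0. \tag{26}$$
Since $\mu\le0$, we have $\beta=O(\psi)$ in both cases.

By superposition, there is a $2N$-periodic solution $(\hat x_k,\hat w_k,\hat y_k)$ of the first two equations of (2) with
$$\hat u_{k+1}=\frac{1+(-1)^k\beta}{\Gamma_+}\,\zeta^k,\qquad \hat y_k=\Big(1+(-1)^k\frac{\beta\Gamma_-}{\Gamma_+}\Big)\zeta^k=\zeta^k+O(\psi^2).$$
It satisfies
$$\hat y_{k+1}=\hat w_k-c_\pm\hat y_k,\qquad c_\pm:=-\frac{1\pm\beta}{\Gamma_+\pm\beta\Gamma_-}=-\frac{i\psi}a\big(1+O(\psi)\big), \tag{27}$$
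with the upper sign for even $k$.

If $\beta=0$, then $c_+=c_-$ has nonnegative real part. If $\beta\neq0$, then (26) gives $\operatorname{Re}\big[\overline{(1\pm\beta)}(\Gamma_+\pm\beta\Gamma_-)\big]=0$, so both $c_+$ and $c_-$ are purely imaginary. In either case,
$$\operatorname{Re}c_+\ge0,\qquad c_-=(1+\chi)c_+\quad\text{with }\chi\in\mathbb R,\ \chi=O(\psi).$$

*Step 2: the operator.* The sequence defined by $\lambda_k=\min\{\rho\lambda_{k-1},\bar\lambda\}$ is eventually constant, say $\lambda_k=\lambda$ for $k\ge k_1$. Neither $\lambda$ nor $k_1$ depends on $N$.

Let $Y:=\{\hat y_k:k\text{ odd}\}$. For large $N$, every $\hat y_k$ with $k$ even has distance at least $\psi/2$ from $Y$. Define
$$h(p):=1+\chi\max\Big\{0,1-\frac{2\operatorname{dist}(p,Y)}\psi\Big\},\qquad \mathcal P(p,t):=\frac{h(p)}\lambda\,(c_+p,\ \psi).$$
For large $N$, the function $h$ takes values in $[\frac12,2]$, equals $1$ for $|p|\ge2$, and has Lipschitz constant $O(1)$. Hence $\mathcal P$ is Lipschitz continuous on $\mathbb R^3$ with constant $L=O(\psi)$.

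The operator $\mathcal P$ is a positive function times a monotone affine map, so it is pseudo-monotone. It never vanishes, and $0\in S_D$. Since $h(\hat y_k)=1$ for even $k$ and $h(\hat y_k)=1+\chi$ for odd $k$, (27) says that the periodic sequence satisfies all of (2) with stepsize $\lambda$.

*Step 3: stepsizes and starting points.* For any starting points, the middle term in (8) is at least $\sigma^2/(L^2\max\{\lambda_{-1},\bar\lambda\})$. This exceeds $\bar\lambda$ for large $N$. The stepsizes of the algorithm are then exactly those of Step 2.

It remains to reach the periodic orbit at time $k_1$, which we do by solving (2) backwards. Suppose that $(x_k,w_k,y_{k+1})\in C^3$ is given, with $w_k=x_k$ if $\theta=0$. The intermediate value theorem along a ray shows that $p\mapsto h(p)c_+p$ maps $\mathbb C$ onto $\mathbb C$. So we can choose $y_k$ with
$$\frac{\lambda_k}\lambda h(y_k)c_+y_k=w_k-y_{k+1}.$$
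Then set $w_{k-1}=(x_k-(1-\delta)y_k)/\delta$. Finally, set $x_{k-1}=x_k-(w_k-x_k)/\theta$ if $\theta\ne0$, and $x_{k-1}=w_{k-1}$ if $\theta=0$.

Starting from $(\hat x_{k_1},\hat w_{k_1},\hat y_{k_1+1})$, finitely many such steps produce $x_0,w_0,y_1\in C$. With any $y_0\in C$, the algorithm satisfies $y_k=\hat y_k$ for all $k>k_1$. This sequence is periodic and nonconstant. $\square$

The problems in Theorem 4.1 satisfy Assumption 3.2, and indeed all the hypotheses on $\mathcal P$ in [2, Theorem 3.8]. Theorems 3.9 and 4.1 therefore give the following characterization.

**Corollary 4.1′.** *Let $\delta\in(0,1)$ and $\theta\in\mathbb R$. Condition (4) holds if and only if there are constants $\rho\ge1$, $\sigma>0$, $\kappa\in[0,1]$, $\lambda_0>0$ and $\bar\lambda<\infty$ for which the iteration (2), (8) converges weakly, from all starting points, on every problem satisfying Assumption 3.2(a), (b1), (c), (d).*

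### 4.2. The original stepsize rule can fail without Lipschitz continuity

**Example 4.2.** Take $\theta=0$ and $\delta\in[\frac{\sqrt5-1}2,1)$. Use the constants of [2], namely $\kappa=0$, $\sigma=\frac1{2\delta}$ and $\rho=\delta(1+\delta)$, with $\bar\lambda\ge1$. Let
$$H=\mathbb R,\qquad C=[-1,\infty),\qquad\mathcal Py=2+\operatorname{sgn}(y)|y|^\nu,\qquad\nu=1+\log_2\delta\in(0,1).$$
This operator is monotone and Hölder continuous, and $\mathcal P\ge1$ on $C$. Hence $S=S_D=\{-1\}$.

For $k\ge0$ define
$$y_k=\Big(-\frac12\Big)^k,\qquad\lambda_k=\frac{3\delta^k}{2(1+2\delta)},\qquad x_k=w_k=2\lambda_k+\frac{1-\delta}{1+2\delta}\,y_k .$$
Then $\mathcal Py_k=2+\delta^{-k}y_k$, and substitution verifies (2). Moreover,
$$\frac{|y_k-y_{k-1}|}{|\mathcal Py_k-\mathcal Py_{k-1}|}=\frac{3\delta^k}{1+2\delta}=2\lambda_k.$$
The middle term of (8) is therefore $\lambda_k^2/(\delta^2\lambda_{k-2})=\lambda_k$, which is smaller than the other two terms.

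So these are the iterates of [2, Algorithm 3], and they converge to $0\notin S$. In contrast, if $\delta>\frac{\sqrt5-1}2$, then for every $\kappa\in(0,1]$ Theorem 3.9 gives convergence to $-1$.

## 5. Conclusion

For the adaptive rule (8) with a finite cap, condition (4) describes exactly the pairs $(\delta,\theta)$, $0<\delta<1$, for which suitable stepsize constants make the inertial Golden Ratio Algorithm converge under Assumption 3.2. The region contains forward and backward inertial factors of every modulus below one. With $\kappa>0$ and $\rho>1$, convergence extends to operators that are only uniformly continuous on bounded sets, still with one evaluation and one projection per iteration.

Three matters are not settled here. The constants in (C2) are not optimized. Theorem 4.1 does not cover $\bar\lambda=\infty$. The nonvanishing assumption discussed in [2, Remark 3.10] has been weakened to Assumption 3.2(d), but not removed.
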